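# Beyond heSRPT: Parallel Scheduling with General Weights, Speedups or Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster that runs parallelizable jobs must keep deciding how many servers each job gets. Berg, Vesilo and Harchol-Balter showed that their policy heSRPT minimizes weighted flow time under three assumptions: every job has the speedup function $k^p$ with $0<p<1$, the weights favor small jobs, and all jobs are present at time 0.

We first drop the assumptions on speedups and weights. For jobs present at time 0, with arbitrary weights and a separate concave speedup function for each job, we give an efficient polynomial-time approximation scheme. The best previous ratio known to us is $2+\varepsilon$, and no fully polynomial scheme exists unless P = NP.

We then let jobs arrive over time. For the speedup function $k^p$ and arbitrary weights, an online extension of heSRPT is $4/(1-p)$-competitive without extra speed. This analysis is tight up to an absolute constant, and it covers mean slowdown. A second extension is $1/(1-p)^2$-competitive for job-specific speedup functions, provided each $s_i(k)/k^p$ is nonincreasing. It is 2-competitive when every job has speedup $\sqrt k$. Under the three original assumptions, both extensions coincide with heSRPT and so are exactly optimal.

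## 1 Introduction

Much of the work in a data center, from database queries to model training, can be spread over many servers. Each added server usually helps a job less than the previous one did. A scheduler therefore has to weigh finishing one job early against keeping the servers productive.

Berg, Vesilo and Harchol-Balter [5] resolved this tradeoff exactly for a batch of jobs that share a power-law speedup function and whose weights favor small jobs. Real workloads violate each of these conditions. Applications scale differently, a large job may be the most urgent one, and new jobs keep arriving. This paper asks what can be guaranteed in those cases.

### Our Model

There are $N$ servers, treated as one divisible resource, and $M$ jobs. Job $i$ has an arrival time $r_i\ge0$, a size $x_i>0$, a weight $w_i>0$ and a speedup function $s_i$. On $k$ servers it is processed at rate $s_i(k)$. Each $s_i$ is continuous, concave and nondecreasing, with $s_i(0)=0<s_i(N)$.

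We measure allocations as fractions $\theta\in[0,1]$ of the system, and divide both $s_i$ and $x_i$ by $s_i(N)$. After this normalization $s_i(1)=1$, the size $x_i$ is the running time on the whole system, and the speedup function $k^p$ becomes $\theta^p$.

A schedule $P$ consists of measurable allocations $\theta_i^P(t)\ge 0$ with $\sum_i\theta^P_i(t)\le1$. Only jobs that have arrived and are unfinished receive servers. We write $W_i^P(t)$ for the work done on job $i$ by time $t$, $x_i^P(t)$ for its remaining size, and $T_i^P$ for its completion time. The superscript is omitted for the policy being analyzed. The *weighted flow time* and *weighted completion time* are
$$F^P=\sum_i w_i(T_i^P-r_i),\qquad C^P=\sum_i w_iT_i^P .$$
They agree when all $r_i=0$. Taking $w_i=1$ corresponds to mean flow time, and $w_i=1/x_i$ to mean slowdown.

An online policy learns of a job when it arrives. It is *$\rho$-competitive* if $F\le\rho F^Q$ for every instance and every schedule $Q$. The schedule $Q$ may know the future, and it uses the same servers at the same speed.

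For $0<p<1$ put $q=1/(1-p)$. Suppose the $m$ jobs in the system are placed in a list and indexed by position. Let $z_k=w_1+\dots+w_k$ and $Z=z_m$. The *heSRPT allocation* for this list is
$$\theta_k=\frac{z_k^q-z_{k-1}^q}{Z^q},\qquad 1\le k\le m. \tag{1}$$

The main theorem of [5] concerns the *heSRPT setting*: all $r_i=0$, all $s_i(\theta)=\theta^p$, $x_1\ge\dots\ge x_M$ and $w_1\le\dots\le w_M$. It states that applying (1) to the unfinished jobs, listed by job number, minimizes $F$.

### Why the General Problem is Hard

In the heSRPT setting the optimal completion order is shortest job first. Outside that setting the familiar rules fail already for two jobs.

Let $s(\theta)=\sqrt\theta$. Job $A$ has size 1 and weight 1, and job $B$ has size $x\in\{2,3\}$ and weight 4. Optimizing the initial split gives cost $3+4x$ if $A$ finishes first, and $1+\sqrt{24}\,x$ if $B$ does. For $x=2$ the longer job should finish first. For $x=3$ job $A$ should finish first, although $B$ has the smaller ratio of size to weight. With different speedup functions, even which of two jobs is shorter depends on how many servers they get.

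Arrivals add a second difficulty. The total processing rate depends on the allocation, so an online policy can fall behind the optimal schedule in total work as well as on individual jobs.

### Contributions

- Section 4 gives a $(1+\varepsilon)$-approximation for arbitrary weights and job-specific concave speedup functions. It applies to $F$ when all jobs are present at time 0, and to $C$ with any arrival times.
- Section 5.1 extends heSRPT to arrivals and arbitrary weights for the speedup function $\theta^p$, with competitive ratio $\Theta(1/(1-p))$. For unit weights this policy is Adaptive-heSRPT, which [5] proposed as a heuristic.
- Section 5.2 gives a constant competitive ratio for arbitrary weights and job-specific speedup functions with $s_i(\theta)/\theta^p$ nonincreasing.

## 2 Prior Work

The closest successor of [5] is the work of Li, Ju, Eryilmaz and Shroff [13]. Their SmartFill policy is optimal for a general differentiable, strictly concave speedup function. All jobs must still share that function and be present at time 0, and the weights must favor small jobs. They leave job-specific speedup functions open because the completion order is unknown. Li, Harchol-Balter and Berg [14] treat multiple speedup functions in a mean-field limit.

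The approximation algorithms community studies our model as a case of polytope scheduling. Jäger, Lindermayr and Zondervan [12] express the optimum for jobs present at time 0 as a minimum over all $M!$ orders, with one linear function of the sizes per order. This gives an optimal policy once a best order is known. The best polynomial-time guarantee that we know for our general model is $2+\varepsilon$ [12, 15]. Approximation schemes are known for jobs that use one server at a time [1].

Our scheme adapts Sitters' idea [17] of restarting the schedule at geometrically spaced times. The restarts leave knapsack problems of constant dimension, so we never have to classify the speedup functions.

The online algorithms community has mostly relied on extra speed [2, 6, 8, 10, 12]. Without extra speed some restriction is needed. For $s(\theta)=\theta$, no deterministic policy has a constant ratio for weighted flow time [3]. Even with unit weights, a constant ratio is impossible if the speedup is linear up to one server and $k^p$ beyond that [11].

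For *unweighted* flow time, Edmonds [7] obtained the ratio $2^{1/(1-p)}$ for equal sharing when each $s_i(\theta)/\theta^p$ is nonincreasing. Vaze and Nair [18] gave another constant-competitive policy for $\theta^p$, with a bound of 345 at $p=1/2$. They noted that analyzing heSRPT online appears difficult. We know of no earlier constant ratio for general weights, or for slowdown, in this model without extra speed.

Our online proofs borrow several ideas. Charging each job the increase in residual cost caused by its arrival follows Anand, Garg and Kumar [2] and Chen, Im and Petety [6]. Potentials that integrate over a size threshold are familiar from speed scaling [4]. The rule (1) in arrival order is the ranked processor sharing rule of Im, Kulkarni, Munagala and Pruhs [10], a relative of LAPS [8]. They use it with extra speed, whereas we match its exponent to the speedup function. Job prices that never increase, which drive Section 5.2, are developed as a general method in [19].

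## 3 Overview of Our Results

Our first theorem removes the assumptions on weights and speedup functions. The input consists of rational $r_i,x_i,w_i$ and an oracle for the speedup functions. Given rational $\theta$ and $\varepsilon$, the oracle returns a rational $\tilde s_i(\theta)$ of polynomial length with $s_i(\theta)\le\tilde s_i(\theta)\le(1+\varepsilon)s_i(\theta)$.

**Theorem 1 (Approximation Scheme).** *For arbitrary weights, arrival times and job-specific concave speedup functions, a schedule with $C\le(1+\varepsilon)\inf_Q C^Q$ can be computed deterministically in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input length. In particular, when all jobs are present at time 0, this approximates weighted flow time, mean flow time and mean slowdown within $1+\varepsilon$.*

*For arbitrary weights, the dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP, even when all $r_i=0$.*

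We next turn to flow time with arrivals. Define the *key* of job $i$ as
$$u_i(t)=x_i(t)/w_i^{\,p}.$$
The policy *weighted heSRPT* (W-heSRPT) lists the jobs in the system from largest key to smallest, breaks ties by job number, and applies (1).

**Theorem 2 (Arrivals and Arbitrary Weights).** *Let every job have speedup function $\theta^p$, where $0<p<1$.*

1. *W-heSRPT is $\frac{4}{1-p}$-competitive for arbitrary weights and arrival times.*
2. *Its competitive ratio is at least $\frac1{e(1-p)}$, even when all sizes and weights equal 1.*
3. *In the heSRPT setting it coincides with heSRPT, and hence is optimal.*

The policy *latest-arrival heSRPT* (L-heSRPT) lists the jobs from earliest arrival to latest, breaks ties by job number, and applies (1). It needs only the weights and the number $p$. By definition, it too coincides with heSRPT in the heSRPT setting.

**Theorem 3 (Arrivals and Job-Specific Speedups).** *Let $0<p<1$ and $\gamma=p(1-p)^{(1-p)/p}$. Allow arbitrary weights and arrival times.*

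1. *If each $s_i(\theta)/\theta^p$ is nonincreasing on $(0,1]$, then L-heSRPT has competitive ratio at most*
$$\frac1{(1-p)(1-\gamma)}\le\frac1{(1-p)^2}.$$
2. *If each $s_i(\theta)=\theta^p$, the ratio is at most $1/(1-\gamma^{1-p})$.*

At $p=1/2$ these bounds are $8/3$ and $2$. The first part covers every mixture of power laws $\theta^{p_i}$ with $0<p_i\le p$.

## 4 Minimizing Weighted Completion Time

We prove Theorem 1 with ratio $1+18\varepsilon$, which suffices after rescaling $\varepsilon$. Assume that $1/\varepsilon$ is an integer of at least 9, and put $d=1/\varepsilon^2$. Fix any schedule $Q$ for comparison.

### 4.1 Dividing Time into Blocks

For each integer $\ell$, called a *level*, let $\tau_\ell=(1+\varepsilon)^\ell\min_i x_i$. Choose an offset $b\in\{0,\dots,d-1\}$ and set $n_k=kd-b$ for $k\ge0$. *Block* $k$ consists of the levels $I_k=\{n_k,\dots,n_{k+1}-1\}$. Define
$$D(\ell)=\tau_\ell+2\tau_{n_k}\qquad(\ell\in I_k).$$
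The function $D$ is increasing. Its second term will pay for restarting the schedule in block $k$.

Let $K$ be the least $k$ with $\tau_{n_k}\ge\max_i r_i+\sum_i x_i$, and put $L=n_K$. Let $\ell_i^Q$ be the smaller of $L$ and the least level $\ell$ with $T_i^Q\le\tau_\ell$. Since $T^Q_i\ge\tau_0$, we have $n_0\le0\le\ell_i^Q\le L$.

**Lemma 1.** *For some offset, $\sum_i w_iD(\ell_i^Q)\le(1+\varepsilon)(1+3\varepsilon)C^Q$.*

*Proof.* Let $\ell$ be the least level with $T_i^Q\le\tau_\ell$. This level does not depend on $b$, and it satisfies $\tau_\ell\le(1+\varepsilon)T_i^Q$ and $D(\ell_i^Q)\le D(\ell)$. As $b$ varies, the distance from $\ell$ to the first level of its block takes each value $0,\dots,d-1$ once. The average of $D(\ell)/\tau_\ell$ is therefore at most
$$1+\frac2d\sum_{j\ge0}(1+\varepsilon)^{-j}=1+2\varepsilon(1+\varepsilon)\le1+3\varepsilon .$$
Summing over the jobs with their weights proves the lemma. ∎

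The algorithm tries every offset and keeps the best schedule, so we may work with the offset of Lemma 1.

### 4.2 The Problem Within a Block

For each $k<K$ we pose a separate problem in which *every* job starts from scratch. It has one *slot* for each $\ell\in I_k$. The first slot is $[0,\tau_{n_k}]$, and the others are $(\tau_{\ell-1},\tau_\ell]$. Let $\Delta_\ell$ be the length of slot $\ell$.

Let $\Gamma$ consist of $0$, $1$ and all numbers $(\varepsilon/M)(1+\varepsilon)^j\le1$ with integer $j\ge0$. An *option* for job $i$ is a vector $v\in\Gamma^{I_k}$ such that $v_\ell=0$ whenever $r_i>\tau_\ell$. The *level* of the option is the least $\ell\in I_k$ with
$$\sum_{j=n_k}^{\ell}\Delta_j\,\tilde s_i(v_j)\ge x_i .$$
If such an $\ell$ exists, the option *finishes* job $i$. Otherwise its level is defined to be $n_{k+1}$. An option of level $\ell$ has *prize* $w_i\bigl(D(n_{k+1})-D(\ell)\bigr)$.

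A *selection* picks one option per job. Its *load* is the largest coordinate of the sum of the chosen vectors.

**Lemma 2.** *There are selections of load at most $1+2\varepsilon$, one per block, whose prizes total at least $\sum_i w_i\bigl(D(L)-D(\ell_i^Q)\bigr)$.*

*Proof.* In block $k$, average $\theta_i^Q$ over each slot and round up to an element of $\Gamma$. This gives an option for job $i$. An average $\theta$ becomes at most $(1+\varepsilon)\theta+\varepsilon/M$, so the load is at most $1+2\varepsilon$.

By Jensen's inequality, the option is credited in each slot with at least the work that $Q$ does there. Its level is therefore at most $\min\{n_{k+1},\max\{n_k,\ell_i^Q\}\}$. The resulting lower bounds on the prizes of job $i$ telescope over $k$ to $w_i(D(L)-D(\ell_i^Q))$. ∎

The next lemma lets us match these prizes with no loss, at the cost of slightly more load.

**Lemma 3.** *In time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the length of the list of options and prizes, one can find a selection of load at most $1+4\varepsilon$ whose prize is at least that of every selection of load at most $1+2\varepsilon$.*

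*Proof.* Put $\delta=\varepsilon/(2d)$. Call an option *large* if some coordinate exceeds $\delta$, and *small* otherwise. A selection of load at most $1+2\varepsilon\le 2$ has at most $J=2d/\delta$ large options. The *type* of a large option is the vector obtained by rounding each coordinate down to a multiple of $\varepsilon/J$. There are at most $(J/\varepsilon+1)^d$ types.

Enumerate all multisets of at most $J$ types. There are $2^{\mathrm{poly}(1/\varepsilon)}$ of them. For a multiset with $c_\sigma$ copies of type $\sigma$, maximize the prize over variables $\xi_{iv}\ge0$ subject to
$$\begin{aligned}
\sum_v\xi_{iv}&=1 &&\text{for each job } i,\\
\sum_{(i,v)\text{ large of type }\sigma}\xi_{iv}&=c_\sigma &&\text{for each type }\sigma,\\
\sum_{(i,v)\text{ small}}\xi_{iv}v_\ell&\le1+2\varepsilon-\sum_\sigma c_\sigma\sigma_\ell &&\text{for each }\ell\in I_k .
\end{aligned}$$
Every selection of load at most $1+2\varepsilon$ is feasible for one of these linear programs.

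For each feasible program take an optimal vertex. Suppose it has $A$ fractional variables on large options and $B$ on small options. A job equation or type equation that contains a fractional variable contains at least two. So fractional variables occur in at most $(A+B)/2$ job equations and at most $A/2$ type equations. At a vertex their columns are linearly independent. Hence
$$A+B\le \frac{A+B}2+\frac A2+d,$$
which gives $B\le2d$.

Now fix the integral variables and discard the $d$ inequalities. Each remaining variable occurs in one job equation and at most one type equation, so the remaining system is totally unimodular. We can therefore find an integral solution with at least the same prize.

The newly chosen small options add at most $2d\delta=\varepsilon$ to each coordinate. The large options exceed their types by at most $J\cdot\varepsilon/J=\varepsilon$ in total. The load is thus at most $1+4\varepsilon$. Return the best selection found. ∎

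### 4.3 Assembling the Schedule

*Proof of Theorem 1.* Apply Lemma 3 to every block, and let $\lambda=(1+\varepsilon)(1+4\varepsilon)$. Starting at time $2\lambda\tau_{n_k}$, execute the slots of block $k$ in order, each stretched by the factor $\lambda$. During slot $\ell$, an unfinished job with chosen option $v$ receives the allocation $v_\ell/(1+4\varepsilon)$. Starting at time $2\lambda\tau_L$, run any remaining jobs one at a time on the whole system.

*Feasibility.* The allocations sum to at most 1. Slot $\ell$ ends at time $\lambda D(\ell)$. Since $(1+\varepsilon)^d\ge2$, block $k$ ends by time $2\lambda\tau_{n_{k+1}}$, so the blocks do not overlap.

The first slot of block $k$ starts after $\tau_{n_k}$, and any other slot $\ell$ starts after $\lambda\tau_{\ell-1}\ge\tau_\ell$. Thus every job served in a slot has already arrived. The final phase starts after all arrivals and ends by time $\lambda D(L)$.

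*Cost.* By concavity, slot $\ell$ offers job $i$ an amount of work
$$\lambda\Delta_\ell\, s_i\Bigl(\frac{v_\ell}{1+4\varepsilon}\Bigr)\ge(1+\varepsilon)\Delta_\ell\, s_i(v_\ell)\ge\Delta_\ell\,\tilde s_i(v_\ell).$$
Let $\ell_i$ be the level of the earliest chosen option that finishes job $i$, or $L$ if there is none. Then $T_i\le\lambda D(\ell_i)$.

Job $i$ earns no prize before the block containing $\ell_i$. In each later block $k$ it earns at most $w_i(D(n_{k+1})-D(n_k))$. Its prizes therefore total at most $w_i(D(L)-D(\ell_i))$. Lemmas 2 and 3 now give $\sum_iw_iD(\ell_i)\le\sum_iw_iD(\ell_i^Q)$. By Lemma 1,
$$C\le\lambda(1+\varepsilon)(1+3\varepsilon)C^Q\le e^{9\varepsilon}C^Q\le(1+18\varepsilon)C^Q .$$

*Running time.* The number of blocks and the lengths of all numbers are polynomial in the input length and $1/\varepsilon$. A job has at most $|\Gamma|^d$ options per block, where $|\Gamma|=O(\varepsilon^{-1}\ln(M/\varepsilon))$. Since $(\ln y)^d\le d!\,y$ for $y\ge1$, this number is at most $2^{\mathrm{poly}(1/\varepsilon)}M$.

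The hardness statement is proved in Appendix A. ∎

## 5 Minimizing Weighted Flow Time Online

Let $Z(t)$ be the total weight in the system under our policy, so that $F=\int Z(t)\,dt$. This integral is finite, because $s_i(\theta)\ge\theta$ and (1) uses all servers. Fix any schedule $Q$.

We use the identity $pq=q-1$ and the weighted AM–GM inequality $a^{1-p}b^p\le(1-p)a+pb$. We also use the following consequence of (1) and the mean value theorem:
$$Z^q\theta_k=z_k^q-z_{k-1}^q\le q\,w_k\,z_k^{q-1}. \tag{2}$$

### 5.1 Ordering Jobs by Key

In this subsection every speedup function is $\theta^p$, and the policy is W-heSRPT. The key of the job in position $k$ falls at rate $(\theta_k/w_k)^p$. We need two facts about these rates.

**Lemma 4.** *The rates $(\theta_k/w_k)^p$ strictly increase with $k$, and*
$$\sum_k(\theta_k/w_k)^p\,(z_k^p-z_{k-1}^p)\le1 .$$

*Proof.* The ratio $\theta_k/w_k$ is the average of the increasing function $qz^{q-1}/Z^q$ over $[z_{k-1},z_k]$. This proves the first claim.

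For the second, let $f(v)=(1-v^p)/(1-v)^p$ on $[0,1)$. This function is decreasing, since for $0<v<1$
$$\frac{f'(v)}{f(v)}=\frac{p\,(1-v^{p-1})}{(1-v)(1-v^p)}<0 .$$
With $v=z_{k-1}/z_k$, the $k$th term of the sum is
$$\theta_k^p f(v)\le\theta_k^pf(v^q)=\frac{z_k^{pq}-z_{k-1}^{pq}}{Z^{pq}} .$$
These bounds telescope to 1. ∎

Smaller keys thus fall faster. Jobs never change their relative order in the list, and the allocation changes only at arrivals and departures.

Let $Z(t,u)$ be the total weight of the jobs in the system whose key exceeds $u$, counting all arrivals up to and including time $t$. Put
$$\kappa=q^{1/q},\qquad h(z)=\frac{\kappa\,z^{1+p}}{1+p},$$
and define the potential
$$\Phi(t)=\int_0^\infty h\bigl(Z(t,u)\bigr)\,du+\frac\kappa2\sum_{i\text{ in the system}}w_ix_i(t).$$
Let $J_j$ be the increase in $\Phi$ caused by the arrival of job $j$. Simultaneous arrivals are inserted one at a time.

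**Lemma 5.** $F\le\sum_jJ_j$.

*Proof.* The potential starts and ends at 0 and is continuous at departures. It therefore suffices to show that $-\Phi'\ge Z$ between events. The integral in $\Phi$ equals $\sum_ku_k\,(h(z_k)-h(z_{k-1}))$, so
$$-\Phi'=\sum_k\theta_k^p\left[\frac{h(z_k)-h(z_{k-1})}{w_k^p}+\frac{\kappa w_k}2\right].$$
For $z\le z_k$ we have $h'(z)=\kappa z^p\ge\kappa z\,z_k^{p-1}$. Integrating over $[z_{k-1},z_k]$ and using $w_k\le z_k$ gives
$$\frac{h(z_k)-h(z_{k-1})}{w_k^p}\ge\kappa\, w_k^{1-p}z_k^{p-1}\Bigl(z_k-\frac{w_k}2\Bigr)\ge\kappa\, w_k^{1-p}z_k^p-\frac{\kappa w_k}2 .$$
Taking $q$th roots in (2) shows that $\kappa w_k^{1-p}z_k^p\ge Z\theta_k^{1-p}$. Hence $-\Phi'\ge Z\sum_k\theta_k=Z$. ∎

To bound $J_j$, we track what it would cost to insert into our system a copy of job $j$ with its remaining size under $Q$. This cost reaches 0 when $Q$ completes the job, and we show that it cannot fall quickly.

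**Lemma 6.** *For every job $j$,*
$$J_j\le\Bigl(1+\frac p2+\frac{3\kappa}2\Bigr)w_j(T_j^Q-r_j)+p\int Z(t)\,\theta_j^Q(t)\,dt .$$

*Proof.* Write $w=w_j$, $y(t)=x_j^Q(t)/w^p$ and $\psi(z)=h(z+w)-h(z)$. For $r_j\le t\le T_j^Q$ let
$$\Psi(t)=\int_0^{y(t)}\psi\bigl(Z(t,u)\bigr)\,du .$$
The function $\psi$ is increasing, and $x_j\le T_j^Q-r_j$. Therefore
$$J_j\le\Psi(r_j)+\frac\kappa2\,w\,(T_j^Q-r_j). \tag{3}$$

Arrivals can only raise $\Psi$, departures leave it unchanged, and $\Psi(T_j^Q)=0$. Between events,
$$\Psi=\psi(0)\,y+\sum_k\min\{u_k,y\}\,\bigl(\psi(z_k)-\psi(z_{k-1})\bigr).$$
This expression is Lipschitz in $t$, and almost everywhere
$$-\Psi'\le\Bigl(\frac{\theta_j^Q}{w}\Bigr)^p\psi(Z)+\sum_k\Bigl(\frac{\theta_k}{w_k}\Bigr)^p\bigl(\psi(z_k)-\psi(z_{k-1})\bigr). \tag{4}$$

Concavity of $z^p$ gives $\psi(Z)\le\kappa w(Z+w/2)^p$. Since $\kappa=q^{1-p}$, the first term of (4) is at most
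$$(qw)^{1-p}\bigl((Z+w/2)\,\theta_j^Q\bigr)^p\le w+\frac{pw}2+pZ\theta_j^Q .$$

For the second term, note that $\psi'(z)=\kappa((z+w)^p-z^p)\le\kappa w\,pz^{p-1}$. Thus
$$\psi(z_k)-\psi(z_{k-1})\le\kappa w\,(z_k^p-z_{k-1}^p),$$
and Lemma 4 bounds the sum in (4) by $\kappa w$. Integrating (4) over $[r_j,T_j^Q]$ and substituting into (3) completes the proof. ∎

*Proof of Theorem 2.* Combine Lemmas 5 and 6 with $\sum_j\theta_j^Q\le1$ to get
$$F\le\Bigl(1+\frac p2+\frac{3\kappa}2\Bigr)F^Q+pF .$$
Since $\kappa\le e^{1/e}<3/2$, the coefficient of $F^Q$ is less than 4. This proves part 1. Part 2 is proved in Appendix B.

In the heSRPT setting the initial keys satisfy $u_1\ge\dots\ge u_M$. By Lemma 4 the jobs stay listed by job number, so the policy is heSRPT. It is optimal by the theorem of [5] stated in Section 1. ∎

### 5.2 Ordering Jobs by Arrival Time

We now analyze L-heSRPT, assuming that each $s_i(\theta)/\theta^p$ is nonincreasing. While job $i$ is in the system, define its *price* as
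$$\pi_i(t)=Z(t)\,\theta_i(t)^{1-p}=\bigl(z^q-(z-w_i)^q\bigr)^{1/q},$$
where $z$ is the total weight of job $i$ and the jobs listed before it. Later arrivals are listed after job $i$. So $z$ never increases, and neither does $\pi_i$.

By (2),
$$\pi_i\theta_i^p=Z\theta_i\le qw_i. \tag{5}$$
The constant $\gamma$ satisfies $q^{1-p}(\gamma/p)^p=1$. Hence, for every $\theta'\ge0$, the AM–GM inequality gives
$$\pi_i\,(\theta')^p=Z\,(q\theta_i)^{1-p}(\gamma\theta'/p)^p\le Z\theta_i+\gamma Z\theta'. \tag{6}$$

Because the allocations sum to 1 whenever the system is nonempty, $F=\sum_i\int Z\theta_i\,dt$. We bound each job's term by comparing the moments at which the two schedules perform the same piece of its work.

**Lemma 7.** *Let $E_i=[r_i,\min\{T_i,T_i^Q\})$. Then*
$$\int Z\theta_i\,dt\le qw_i|E_i|+\gamma\int Z\theta_i^Q\,dt. \tag{7}$$
*If $s_i(\theta)=\theta^p$, then also*
$$\int Z\theta_i\,dt\le\int_{E_i}Z\theta_i\,dt+\gamma\int Z\theta_i^Q\,dt. \tag{8}$$

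*Proof.* We drop the index $i$. Split $[r,T)$ into the set $A$ of times when $W(t)>W^Q(t)$ and its complement $B$. Also let
$$B'=\{t\in[r,T^Q):W(t)\le W^Q(t)\}.$$
The sets $A$ and $B'$ are disjoint subsets of $E$.

Our policy always gives the job a positive allocation, so $W$ is strictly increasing and piecewise linear on $[r,T]$. Define $g$ on $[0,x)$ by
$$g(W(t))=\frac{\pi(t)\,\theta(t)^p}{s(\theta(t))}.$$
For $t\in B$, continuity gives some $t'\in[r,t]$ with $W^Q(t')=W(t)<x$. Since $W(t')\le W(t)$, this $t'$ lies in $B'$. Thus $W(B)\subseteq W^Q(B')$. Changing variables through the monotone, absolutely continuous functions $W$ and $W^Q$ gives
$$\int_BZ\theta\,dt=\int_{W(B)}g(v)\,dv\le\int_{B'}g\bigl(W^Q(t)\bigr)\,s\bigl(\theta^Q(t)\bigr)\,dt. \tag{9}$$

Fix $t\in B'$, and let $\hat t\ge t$ satisfy $W(\hat t)=W^Q(t)$. The last integrand in (9) equals
$$\pi(\hat t)\,\theta(\hat t)^p\;\frac{s(\theta^Q(t))}{s(\theta(\hat t))}.$$

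Suppose first that $\theta^Q(t)\ge\theta(\hat t)$, or that $s(\theta)=\theta^p$. Then the fraction is at most $(\theta^Q(t)/\theta(\hat t))^p$. Since prices never increase, (6) bounds the integrand by
$$\pi(t)\,\theta^Q(t)^p\le Z(t)\theta(t)+\gamma Z(t)\theta^Q(t).$$
When $s(\theta)=\theta^p$ this holds on all of $B'$, and adding the integral over $A$ proves (8).

In the remaining case $\theta^Q(t)<\theta(\hat t)$, so the fraction is at most 1 and the integrand is at most $qw$ by (5). In both cases, then, the integrand is at most $qw+\gamma Z(t)\theta^Q(t)$. On $A$ we have $Z\theta\le qw$. Together these bounds prove (7). ∎

*Proof of Theorem 3.* Summing (7) over the jobs gives $F\le qF^Q+\gamma F$. Since $\gamma\le p$, part 1 follows.

For part 2, let $\mathcal L(t)$ be the set of jobs in our system that $Q$ has already completed, and let $Y(t)$ be their total weight. Then $\int Y\,dt\ge F-F^Q$. Summing (8) gives
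$$\int Z\sum_{i\in\mathcal L(t)}\theta_i\,dt\le\gamma F .$$

Deleting the jobs outside $\mathcal L(t)$ from the list can only lower the numerators in (1), and the remaining numerators then sum to $Y^q$. Hence $\sum_{i\in\mathcal L(t)}\theta_i\ge(Y/Z)^q$ whenever $Z>0$. Hölder's inequality over these times yields
$$F-F^Q\le\int Y\,dt\le\Bigl(\int Z\,(Y/Z)^q\,dt\Bigr)^{1-p}\Bigl(\int Z\,dt\Bigr)^p\le\gamma^{1-p}F .$$
Rearranging proves part 2. ∎

## 6 Discussion

### 6.1 Applying the Results

For mean flow time, the key of a job is its remaining size. Theorem 2 therefore determines the competitive ratio of Adaptive-heSRPT for this metric up to an absolute constant. For mean slowdown, the key is the remaining size times the $p$th power of the original size. Our slowdown guarantee for W-heSRPT is for that order, which can differ from the order by remaining size.

The table evaluates our online bounds, rounded up, at $p=1/2$ and at the three exponents that [5] fitted to PARSEC benchmarks. Every entry holds for arbitrary weights. The first row uses the constant $q(1+p/2+3\kappa/2)$ from the proof of Theorem 2.

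| Policy and speedup functions | $p=.5$ | $p=.69$ | $p=.82$ | $p=.89$ |
|---|---|---|---|---|
| W-heSRPT, all $s_i(\theta)=\theta^p$ | 6.8 | 11.3 | 19.2 | 30.6 |
| L-heSRPT, all $s_i(\theta)=\theta^p$ | 2 | 4.2 | 10.2 | 23.9 |
| L-heSRPT, $s_i(\theta)/\theta^p$ nonincreasing | 2.7 | 5.5 | 12.8 | 28.2 |

L-heSRPT has the better bound at these exponents. W-heSRPT has the better bound as $p\to1$.

### 6.2 Scope of the Results

Like the model of [5], Theorems 2 and 3 impose their speedup conditions on all allocations, including fractions of one server. They do not cover functions with finite slope at 0, such as Amdahl's law. Theorem 1 does cover those functions, but with arrivals it approximates completion time rather than flow time. Its hardness statement uses general weights and a speedup function that is not a power law. The lower bound in Theorem 2 applies to W-heSRPT only.

## 7 Conclusion

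For jobs present at time 0, general weights and job-specific concave speedup functions make exact optimization NP-hard, but any fixed accuracy is achievable in polynomial time. With arrivals and power-law speedups, the heSRPT formula itself is within a constant factor of optimal for each fixed $p<1$, provided the jobs are listed in a suitable order. We leave open whether some online policy for mean slowdown has a competitive ratio independent of $p$.

## Appendix A: Proof of the Hardness Statement in Theorem 1

Minimizing $\sum_iw_iT_i$ on $N$ identical machines, with integer data and $N$ part of the input, is strongly NP-hard [9, problem SS13]. Allowing preemption does not change the optimal value [16].

Given such an instance, let all jobs arrive at time 0 with speedup function $\min\{k,1\}$ before normalization. Every machine schedule is a schedule in our model.

Conversely, take a schedule in our model and an interval of length $\Delta$ between consecutive completions, or before the first one. Each job receives at most $\Delta$ work in it, and all jobs together receive at most $N\Delta$. McNaughton's wrap-around rule [16] fits this work on the $N$ machines within the same interval, so no completion is delayed. The two optimal values are therefore equal.

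This common value is an integer of at most $U=(\sum_iw_i)(\sum_ix_i)$, using the unnormalized sizes. Rounding down the cost of a $(1+\frac1{2U})$-approximate schedule recovers it. A fully polynomial scheme would thus solve a strongly NP-hard problem in pseudopolynomial time, which implies P = NP. ∎

## Appendix B: Proof of Part 2 of Theorem 2

Let all sizes and weights be 1, and put $a=p(q-1)+1=q-1+1/q$. By (2), when $m\ge1$ jobs are present, W-heSRPT does work at total rate
$$\sum_{k=1}^m\theta_k^p\le q^pm^{-pq}\sum_{k=1}^mk^{a-1}\le q^pm^{-pq}\Bigl(\frac{m^a}{a}+m^{a-1}\Bigr)\le\frac{q^p}{a}\,m^{1-p}+q^p. \tag{10}$$

Suppose the policy is $\rho$-competitive on such instances. Fix $0<\eta<1$, a positive integer $n$ and an integer $B>\rho/\eta^2$. Release $n$ jobs at each of the times $0,n^p,\dots,(B-1)n^p$, and let $H=Bn^p$. Equal sharing completes each batch in time $n^p$, at total cost $nH$. Hence $F\le\rho nH$.

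By time $(1+\eta)H$ the policy must have done at least $(1-\eta)Bn$ work. Otherwise more than $\eta Bn$ jobs would each have waited at least $\eta H$, giving $F>\eta^2BnH>\rho nH$.

The average number of jobs in the system during $[0,(1+\eta)H]$ is at most $F/H\le\rho n$. By (10) and Jensen's inequality,
$$(1-\eta)\,n^{1-p}H=(1-\eta)Bn\le(1+\eta)H\Bigl(\frac{q^p}{a}(\rho n)^{1-p}+q^p\Bigr).$$
Divide by $n^{1-p}H$, let $n\to\infty$, and then let $\eta\to0$. This gives
$$\rho\ge\Bigl(\frac a{q^p}\Bigr)^q=q\Bigl(1-\frac1q+\frac1{q^2}\Bigr)^q\ge\frac qe,$$
where the last step uses $1-y+y^2\ge e^{-y}$ for $y\ge0$. ∎
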